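# A Sharp Heterogeneity Threshold for Policy Gradient in Domain Randomized LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient (PG) is known to minimize the domain randomized linear quadratic regulator (LQR) objective when the systems are very close to one another. The best available guarantee requires their heterogeneity $\varepsilon$ to be of order $J^{-11/2}$, where $J$ is the optimal cost, and it has remained open how much of this restriction is necessary. We show that the correct order is $J^{-1}$. PG converges linearly to the unique global minimizer from every controller whose cost $\zeta_0$ satisfies $\varepsilon\zeta_0\le 1/50$. Conversely, there are pairs of systems with arbitrarily large optimal cost and $\varepsilon\zeta_0\le 43$ on which PG stays a constant factor above the optimum. We also show that spurious local minima of high cost persist at arbitrarily small heterogeneity, so some condition on the initial controller is unavoidable. Our analysis further gives a shorter discount annealing schedule, a guarantee for entropic risk, and an excess cost of order $1/M$ from $M$ sampled systems.

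## I. Introduction

Domain randomization (DR) trains one controller on a distribution of simulated systems, so that it tolerates the mismatch between the simulator and the plant [1]. The training is usually done by gradient descent. A wider distribution covers more plants, but it may also make the optimization harder. This raises the question of how wide the distribution can be before gradient descent fails.

Fujinami, Lee, Matni and Pappas [2] gave the first sufficient condition for LQR. Their bound on the width decays with the power $11/2$ of the optimal cost, and they asked whether it can be relaxed or is fundamental. We answer this by determining the admissible width up to an absolute constant.

### A. Related Work

*a) Domain randomized LQR:* The closest result is [2, Theorem III.1], recalled in Section II. Nguyen-Le and Matni [3] treat the population objective and minibatch gradients. They prove linear convergence under a heterogeneity bound with exponent $6$. Fujinami et al. [4] extend [2] to controllers with memory, again under small heterogeneity. Both papers list the relaxation of this assumption as open. Pasdar and Adib Yaghmaie [5] analyze policy iteration, taking gradient domination as a hypothesis. Federated and multitask analyses [6], [7] give bounds with an additive heterogeneity term.

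*b) Optimization landscapes:* Gradient domination for a single system is due to Fazel et al. [8]; see [9] for a survey. Sets of structured stabilizing gains can be disconnected [10], and Shakeri et al. [11] exhibit a spurious local minimum in their study of gain scheduling. Our examples quantify how little heterogeneity is needed to produce such minima.

*c) Techniques:* From [2] we take the strategy of proving gradient domination where the gradient is small. We replace its Lyapunov perturbation estimates with an argument on closed-loop transfer functions, which uses several classical tools:

- the perturbation formula of system level synthesis [12];
- a return difference identity [13];
- the splitting of an impulse response into even and odd terms [14];
- the whiteness of backward innovations [15].

Our two examples draw on stabilization by rotation [16] and on the interpolation view of simultaneous stabilization [17].

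### B. Contributions

- **Convergence:** PG finds the global minimizer whenever heterogeneity times initial cost is at most $1/50$ (Theorem 1). This lowers the exponent in [2] from $11/2$ to $1$ and removes $\|B\|$ from the condition. The initial cost need not be within a constant factor of the optimum.
- **Matching lower bound:** The exponent $1$ is optimal, even for the initial controllers allowed in [2] (Theorem 2). No condition on heterogeneity and optimal cost alone gives convergence from all stabilizing controllers (Theorem 3).
- **Stabilization and sampling:** At the same threshold, up to constants, the number of annealing stages is linear in the optimal cost rather than quartic (Theorem 4). The sampling error decays as $1/M$ rather than $1/\sqrt M$ (Theorem 5).

## II. Problem Formulation

We use the model of [2]. Each parameter $\theta$ in a set $\mathcal S$ defines a system
$$x_{t+1}=A_\theta x_t+B_\theta u_t+w_t,\qquad w_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I).$$
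The cost matrices are $Q\succeq I$ and $R=I$. If $A_\theta+B_\theta K$ is Schur stable, let $J(K,\theta)$ be the steady-state mean of $x_t^\top Qx_t+u_t^\top u_t$ under $u_t=Kx_t$. Otherwise set $J(K,\theta)=\infty$. Note that $J(K,\theta)\ge\operatorname{tr}Q\ge1$.

For a probability measure $\mu$ on $\mathcal S$, write
$$J_\mu(K)=\mathbf E_{\theta\sim\mu}J(K,\theta),\qquad J_\mu^\star=\inf_KJ_\mu(K).$$
The randomization distribution gives the population objective $J_{DR}$. The empirical measure of samples $\theta_1,\dots,\theta_M$ gives the sample average objective $J_{SA}$. We study the iteration
$$K_{n+1}=K_n-\alpha\nabla J_\mu(K_n).\tag{1}$$

The *heterogeneity* of the family is
$$\varepsilon=\sup_{\theta,\theta'\in\mathcal S}\big\|[A_\theta\ \ B_\theta]-[A_{\theta'}\ \ B_{\theta'}]\big\|,$$
where $\|\cdot\|$ is the operator norm. Let $\tau_B=\max\{1,\sup_\theta\|B_\theta\|\}$. Let $J^\star(\theta)=\inf_KJ(K,\theta)$, which is the trace of the Riccati solution.

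The main theorem of [2] assumes
$$\varepsilon\le\frac{1}{5\cdot10^5\,\tau_B\,J^\star(\theta)^{11/2}}\ \ \text{for all }\theta\in\mathcal S,\qquad \zeta_0:=J_{SA}(K_0)\le8J_{SA}^\star.\tag{2}$$
It concludes that a $\xi$-optimal controller appears within $2L\zeta_0\max\{1/\xi,64\tau_B\zeta_0\}$ iterations, where $L$ is a smoothness constant. We replace both parts of (2) with one weaker condition.

**Assumption 1.** The initial cost $\zeta_0=J_\mu(K_0)$ is finite and $\varepsilon\zeta_0\le1/50$.

## III. Policy Gradient Convergence

We work with matrix functions of a variable $\lambda$ on the unit circle. The symbol $\int$ denotes the average over the circle, and
$$\langle Y,Z\rangle=\textstyle\int\operatorname{tr}(Y^*Z),\qquad\|Y\|_2^2=\langle Y,Y\rangle,\qquad\|Y\|_\infty=\sup_\lambda\|Y(\lambda)\|.$$
A function is *causal* if its expansion contains only nonnegative powers of $\lambda$. We often use the inequality $|\int\operatorname{tr}(XYZ)|\le\|X\|_\infty\|Y\|_2\|Z\|_2$.

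For a system $(A,B)$ and a stabilizing gain $K$, set $H=A+BK$ and
$$F=(I-\lambda H)^{-1},\qquad\Psi=\begin{bmatrix}Q^{1/2}\\K\end{bmatrix}F,\qquad T=\begin{bmatrix}0\\I\end{bmatrix}+\lambda\Psi B.$$
The state covariance is $\Sigma=\int FF^*$, and the value matrix is $P=\int\Psi^*\Psi$. They satisfy
$$\Sigma=H\Sigma H^\top+I,\qquad P=H^\top PH+Q+K^\top K.$$
Put $G=I+B^\top PB$ and $E=K+B^\top PH$. Then $\Sigma\succeq I$, $G\succeq I$, and $J=\operatorname{tr}P=\|\Psi\|_2^2\ge\|F\|_2^2$. A tilde marks the same objects for a second gain $\tilde K$.

The first three lemmas collect standard facts in the form we need. They are proved in the appendix.

**Lemma 1 (Closed-loop identities).** *Let $K$ and $\tilde K$ stabilize $(A,B)$.*

- *(a) $\tilde\Psi-\Psi=T(\tilde K-K)\tilde F$.*
- *(b) $\langle\Psi,TV\rangle=\langle EF,V\rangle$ for causal $V$. In particular, $\nabla J(K)=2E\Sigma$.*
- *(c) $T^*T=G+\lambda EFB+(\lambda EFB)^*$, and $\int T^*T=G$.*
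- *(d) For constant matrices $Y,Z$ and $|\lambda|\le1$, we have $\|YF(\lambda)Z\|\le2\|YF\|_2\|FZ\|_2$. In particular, $\|\Psi(\lambda)\|\le2J$.*
- *(e) $FF^*=F\Sigma+\Sigma F^*-\Sigma$, and $\|\Sigma^{-1}F\|_\infty\le2$.*

From now on, symbols without a subscript refer to a reference system $\theta_0\in\mathcal S$, which may be chosen freely.

**Lemma 2 (Change of system).** *Suppose $2\varepsilon J(K,\theta_0)<1$. For $\theta\in\mathcal S$, define*
$$\Delta_\theta=[(A_\theta-A)Q^{-1/2}\ \ \ B_\theta-B],\quad U_\theta=(I-\lambda\Delta_\theta\Psi)^{-1},\quad W_\theta=(I-\lambda\Psi\Delta_\theta)^{-1}.$$
*Then $\|\Delta_\theta\|\le\varepsilon$, the gain $K$ stabilizes $\theta$, and*
$$F_\theta=FU_\theta,\qquad\Psi_\theta=\Psi U_\theta=W_\theta\Psi,\qquad T_\theta=W_\theta T,$$
$$U_\theta=I+\lambda\Delta_\theta\Psi_\theta,\qquad W_\theta=I+\lambda\Psi_\theta\Delta_\theta.$$
*Moreover, $J(K,\theta)\le J(K,\theta_0)/(1-2\varepsilon J(K,\theta_0))^2$. Consequently, if $J_\mu(K)\le\zeta_0$ and $\varepsilon\zeta_0\le1/50$, then $J(K,\theta)\le1.1\zeta_0$ for every $\theta\in\mathcal S$.*

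**Lemma 3 (Descent).** *Let $\zeta_0=J_\mu(K_0)<\infty$. Suppose that $\mu$ has finite support or that Assumption 1 holds. Then $\mathcal K_{\zeta_0}=\{K:J_\mu(K)\le\zeta_0\}$ is compact, and $J_\mu$ is $C^2$ near it.*

*Let $L$ bound the norm of the Hessian on $\mathcal K_{\zeta_0}$, and let $0<\alpha\le1/L$. Then every segment $[K_n,K_{n+1}]$ lies in $\mathcal K_{\zeta_0}$, and*
$$J_\mu(K_{n+1})\le J_\mu(K_n)-\tfrac\alpha2\|\nabla J_\mu(K_n)\|_F^2.$$
*Under Assumption 1, one may take $L=60\tau_B^2\zeta_0^3$.*

It remains to show that a small gradient forces a small cost gap. By Lemma 1(a), moving from $K$ to $\tilde K$ injects the input $(\tilde K-K)\tilde F$. The gradient at $K$ only controls inputs of the form $XF$ with $X$ constant. We therefore regress $\tilde F$ on $F$. The next lemma shows that the unexplained part of the input is quadratically small *at every frequency*, with an absolute constant.

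**Lemma 4 (Regression residual).** *Let $K,\tilde K$ stabilize the reference system. Put $\Gamma=(\int\tilde FF^*)\Sigma^{-1}$ and $\mathsf R=\tilde F-\Gamma F$. Then $\int\mathsf RF^*=0$, and for every constant matrix $Y$,*
$$\|Y\mathsf R\|_\infty\le2\|Y\tilde F\|_2\,\|\tilde F-F\|_2.$$

*Proof.* Orthogonality follows from the definition of $\Gamma$, and it gives $\|\mathsf R\|_2\le\|\tilde F-F\|_2$. Since $F=I+\lambda HF$,
$$\omega:=(I-\lambda\tilde H)\mathsf R=N_0+\lambda N_1F,\qquad N_0=I-\Gamma,\quad N_1=\tilde H\Gamma-\Gamma H.$$
The matrix $\Gamma\Sigma=\sum_{k\ge0}\tilde H^k(H^\top)^k$ satisfies $\tilde H\Gamma\Sigma H^\top=\Gamma\Sigma-I$. Hence
$$N_1\Sigma H^\top=(\Gamma\Sigma-I)-\Gamma(\Sigma-I)=-N_0.$$
Lemma 1(e) can be written as $FF^*=\Sigma+\lambda FH\Sigma+(\lambda FH\Sigma)^*$. Therefore
$$\omega\omega^*=N_0N_0^\top+N_1\Sigma N_1^\top+Z+Z^*,\qquad Z=\lambda N_1F(N_0^\top+H\Sigma N_1^\top)=0.$$
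Thus $\omega\omega^*$ is a constant matrix $\Omega$, and $\mathsf R\mathsf R^*=\tilde F\Omega\tilde F^*$ on the circle. By Lemma 1(d),
$$\|Y\mathsf R\|_\infty=\|Y\tilde F\Omega^{1/2}\|_\infty\le2\|Y\tilde F\|_2\|\tilde F\Omega^{1/2}\|_2=2\|Y\tilde F\|_2\|\mathsf R\|_2.\qquad\blacksquare$$

We apply this bound to gains that perform uniformly well on $\mathcal S$.

**Definition 1.** A gain $K$ is *$\zeta$-admissible* if $\varepsilon\zeta\le1/40$ and $J(K,\theta)\le\zeta$ for all $\theta\in\mathcal S$.

For such a gain, set $\eta=2\varepsilon\zeta\le1/20$ and $\kappa=1+\eta$. Lemmas 1(d) and 2 give, for any choice of reference system,
$$\|U_\theta^{\pm1}-I\|_\infty\le\eta,\qquad\|W_\theta^{\pm1}-I\|_\infty\le\eta,\qquad\|U_\theta^*-U_\theta^{-1}\|_2\le2\varepsilon\sqrt\zeta.\tag{3}$$
Write $g_\theta=E_\theta\Sigma_\theta$ and $\bar g=\mathbf E_\mu g_\theta$, so that $\nabla J_\mu(K)=2\bar g$. We use the pair of dual norms
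$$\|X\|_K=\|G^{1/2}XF\|_2\ge\|X\|_F,\qquad\|Y\|_{K,*}=\|G^{-1/2}Y\Sigma^{-1/2}\|_F\le\|Y\|_F.$$

At the optimal gain of a single system, $E=0$ and so $T^*T=G$. We next show that this remains approximately true when only the *average* gradient is small.

**Lemma 5 (Nearly stationary gains).** *Let $K$ be $\zeta$-admissible with $\sigma:=\|\bar g\|_{K,*}\le1/20$. Define*
$$e_\theta=\|G^{-1/2}E_\theta F_\theta\|_2,\qquad s=\varepsilon\sqrt\zeta\,\sup_\theta e_\theta,\qquad\beta=\|TG^{-1/2}\|_\infty.$$
*Then $s\le1/150$, $\beta\le5/4$, and $T^*T\succeq G/2$ on the circle.*

*Proof.* Write $\hat E_\theta=G^{-1/2}E_\theta$, $\hat B_\theta=B_\theta G^{-1/2}$ and $\hat T_\theta=T_\theta G^{-1/2}$. We bound $s$ in terms of $\beta$, and then $\beta$ in terms of $s$.

*Step 1: individual gradients.* Fix a constant matrix $X$ and put $Y=T_\theta XF_\theta$. Then $\langle g_\theta,X\rangle=\langle\Psi_\theta,Y\rangle$. Apply Lemma 2 with reference $\theta$ and target $\theta'$, and call the resulting factors $U,W$. This gives
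$$\langle g_{\theta'}-g_\theta,X\rangle=\langle\Psi_{\theta'},WYU-Y\rangle+\langle(W-I)\Psi_\theta,Y\rangle.$$
Using (3) and averaging over $\theta'$, we obtain
$$|\langle\bar g-g_\theta,X\rangle|\le(3+\eta)\eta\sqrt\zeta\,\|T_\theta XF_\theta\|_2.\tag{4}$$
Take $X=G^{-1}E_\theta$. Then $\langle g_\theta,X\rangle=e_\theta^2$, $\|X\|_K\le\kappa e_\theta$, and $\|T_\theta XF_\theta\|_2\le\kappa\beta e_\theta$. Hence
$$e_\theta\le\kappa\sigma+(3+\eta)\kappa\eta\beta\sqrt\zeta.$$
Since $\varepsilon\sqrt\zeta\le\varepsilon\zeta=\eta/2$, it follows that
$$s\le\tfrac12\kappa\eta\sigma+\tfrac12(3+\eta)\kappa\eta^2\beta\le0.0014+0.0041\beta.\tag{5}$$

*Step 2: the average of $E_\theta F_\theta B_\theta$.* We have
$$E_\theta=g_\theta\Sigma^{-1}-E_\theta(\Sigma_\theta-\Sigma)\Sigma^{-1},\qquad\Sigma_\theta-\Sigma=\textstyle\int F_\theta(U_\theta^*-U_\theta^{-1})F^*.$$
By (3) and Lemma 1(e),
$$\|\hat E_\theta(\Sigma_\theta-\Sigma)\Sigma^{-1}\|\le e_\theta\cdot2\varepsilon\sqrt\zeta\cdot2\le4s.$$
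Thus $\|\mathbf E_\mu\hat E_\theta\|\le\sigma+4s$.

The top block of $T$ is $\lambda Q^{1/2}FB$, so $\|F\hat B\|_\infty\le\beta$. The top block of the identity $T_\theta-T=\lambda\Psi_\theta\Delta_\theta T$ gives
$$F_\theta\hat B_\theta=F\hat B+F_\theta\Delta_\theta\hat T.$$
Lemma 1(d) gives $\|\hat E_\theta F_\theta\|_\infty\le2e_\theta\sqrt\zeta$. Combining these facts,
$$\|\mathbf E_\mu[\hat E_\theta F_\theta\hat B_\theta]\|_\infty\le(\sigma+4s)\beta+2s\beta=(\sigma+6s)\beta.\tag{6}$$

*Step 3: closing the estimate.* By (3),
$$\kappa^{-2}\hat T^*\hat T\preceq\hat T_\theta^*\hat T_\theta\preceq\kappa^2\hat T^*\hat T.$$
Integrating gives $\kappa^{-2}I\preceq G^{-1/2}G_\theta G^{-1/2}\preceq\kappa^2I$. Now average Lemma 1(c) over $\theta$ and use (6) to get
$$\kappa^{-2}\big(\kappa^{-2}-2(\sigma+6s)\beta\big)I\preceq\hat T^*\hat T\preceq\kappa^2\big(\kappa^2+2(\sigma+6s)\beta\big)I.\tag{7}$$
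The upper bound and (5) imply $\beta^2\le1.22+0.14\beta+0.06\beta^2$, which forces $\beta\le5/4$. Then (5) gives $s\le1/150$, so $2(\sigma+6s)\beta\le0.225$. The left side of (7) is therefore at least $0.6I$. $\blacksquare$

We can now expand the objective around a nearly stationary gain. The second gain $\tilde K$ need not be close to $K$.

**Lemma 6 (Quadratic expansion).** *Let $K,\tilde K$ be $\zeta$-admissible, and suppose that $\|\bar g\|_{K,*}\le1/20$ at $K$. Put $d=\|\tilde\Psi-\Psi\|_2$. Then $\|\tilde K-K\|_F\le\sqrt2\,d$, and there is a matrix $X$ with $\|X\|_K\le\sqrt2\,d$ such that*
$$\tfrac23d^2\le J_\mu(\tilde K)-J_\mu(K)-\langle\nabla J_\mu(K),X\rangle\le\tfrac32d^2.\tag{8}$$

*Proof.* Let $D=\tilde K-K$, $V=D\tilde F$ and $X=D\Gamma$. Since $d=\|TV\|_2$, Lemma 5 gives $\|G^{1/2}V\|_2\le\sqrt2\,d$. This bounds $\|D\|_F$, because $D$ is the constant coefficient of $V$. It also bounds $\|X\|_K$, because $V=XF+D\mathsf R$ and $\int\mathsf RF^*=0$. Since $\|\tilde F-F\|_2\le d$, Lemma 4 gives
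$$\|G^{1/2}D\mathsf R\|_\infty\le2\sqrt2\,d^2.\tag{9}$$

By Lemmas 1(a), 1(b) and 2,
$$J(\tilde K,\theta)-J(K,\theta)=2\langle E_\theta F_\theta,V\tilde U_\theta\rangle+\|W_\theta TV\tilde U_\theta\|_2^2.\tag{10}$$
The last term lies between $\kappa^{-4}d^2\ge0.82d^2$ and $\kappa^4d^2\le1.22d^2$. In the inner product, substitute
$$V\tilde U_\theta=XF_\theta+V(\tilde U_\theta-U_\theta)+D\mathsf RU_\theta.$$
The first summand contributes $2\langle g_\theta,X\rangle$ to (10).

For the second, $\tilde U_\theta-U_\theta=\lambda\tilde U_\theta\Delta_\theta(\tilde\Psi-\Psi)U_\theta$. Lemma 1(d) then yields
$$|\langle E_\theta F_\theta,V(\tilde U_\theta-U_\theta)\rangle|\le2e_\theta\sqrt\zeta\cdot\sqrt2\,d\cdot\kappa^2\varepsilon d\le2\sqrt2\,\kappa^2sd^2.$$

For the third, orthogonality gives $\langle E_\theta F_\theta U_\theta^{-1},D\mathsf R\rangle=\langle E_\theta F,D\mathsf R\rangle=0$. By (3) and (9),
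$$|\langle E_\theta F_\theta,D\mathsf RU_\theta\rangle|=|\langle E_\theta F_\theta(U_\theta^*-U_\theta^{-1}),D\mathsf R\rangle|\le e_\theta\cdot2\varepsilon\sqrt\zeta\cdot2\sqrt2\,d^2\le4\sqrt2\,sd^2.$$

Since $s\le1/150$, the last two summands change (10) by at most $0.12d^2$. Averaging over $\theta$ proves (8). $\blacksquare$

Our main result follows from this expansion and the descent lemma.

**Theorem 1 (Policy gradient at the sharp threshold).** *Let $\mu$ be any probability measure on $\mathcal S$, and suppose Assumption 1 holds. Then $J_\mu$ has a unique minimizer $K_\mu^\star$, and for every $K\in\mathcal K_{\zeta_0}$,*
$$J_\mu(K)-J_\mu^\star\ge\tfrac13\|K-K_\mu^\star\|_F^2,\tag{11}$$
$$J_\mu(K)-J_\mu^\star\le\|\nabla J_\mu(K)\|_F^2\qquad\text{whenever }\|\nabla J_\mu(K)\|_F\le\tfrac1{10}.\tag{12}$$
*Let $L$ bound the Hessian on $\mathcal K_{\zeta_0}$, for example $L=60\tau_B^2\zeta_0^3$, and run (1) with $\alpha=1/L$. Every iterate stabilizes every system in $\mathcal S$. For $\xi\in(0,1)$, we have $J_\mu(K_N)-J_\mu^\star\le\xi$ whenever*
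$$N\ge200L\zeta_0+2L\log(1/\xi).$$

*Proof.* A minimizer $K_\mu^\star$ exists by Lemma 3, and it is stationary. By Lemma 2, all gains in $\mathcal K_{\zeta_0}$ are $1.1\zeta_0$-admissible. Applying Lemma 6 at $K_\mu^\star$ gives (11), and hence uniqueness.

If $\|\nabla J_\mu(K)\|_F\le1/10$, then Lemma 6 applies at $K$ with $\tilde K=K_\mu^\star$. It gives
$$J_\mu(K)-J_\mu^\star\le\sqrt2\,d\,\|\nabla J_\mu(K)\|_F-\tfrac23d^2\le\tfrac34\|\nabla J_\mu(K)\|_F^2,$$
which proves (12).

By Lemma 3, the iterates stay in $\mathcal K_{\zeta_0}$ and their costs do not increase. A step with gradient norm above $1/10$ lowers the cost by at least $1/(200L)$, so there are at most $200L\zeta_0$ such steps. At every other step, (12) shows that the gap is at most $1/100$ and is multiplied by at most $e^{-1/(2L)}$. There are at least $2L\log(1/\xi)$ steps of this second kind. $\blacksquare$

The next corollary compares Theorem 1 directly with (2).

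**Corollary 1.** *If $\varepsilon\le1/(500J^\star(\theta))$ for some stabilizable $\theta\in\mathcal S$, then Theorem 1 applies to every $K_0$ with $J_{SA}(K_0)\le8J_{SA}^\star$.*

*Proof.* Lemma 2, applied to the optimal gain of $\theta$, gives $J_{SA}^\star\le1.1J^\star(\theta)$. Hence $\varepsilon\zeta_0\le8.8/500<1/50$. $\blacksquare$

Because Lemma 6 holds for every $\mu$, it also covers the entropic risk objective, which [2] studied numerically.

**Corollary 2.** *For $t>0$, let $J_{ER}(K)=\frac1t\log\big(\frac1M\sum_ie^{tJ(K,\theta_i)}\big)$. Theorem 1 holds with $J_{ER}$ in place of $J_\mu$, where $L$ is now any bound on the Hessian of $J_{ER}$ over its initial sublevel set.*

*Proof.* Since $J_{ER}\ge J_{SA}$, this sublevel set is compact and its elements are $1.1\zeta_0$-admissible. The descent argument of Lemma 3 is unchanged. Given $K$, fix weights $\mu_i\propto e^{tJ(K,\theta_i)}$. Then $\nabla J_{ER}(K)=\nabla J_\mu(K)$, and convexity of log-sum-exp gives
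$$J_{ER}(\tilde K)-J_{ER}(K)\ge J_\mu(\tilde K)-J_\mu(K).$$
So the lower bound in (8) holds for $J_{ER}$. The proof of Theorem 1 does not use the upper bound. $\blacksquare$

## IV. Necessity of the Conditions

We first show that Assumption 1 cannot be weakened by more than a constant factor.

**Theorem 2 (The exponent is optimal).** *For each $h\in(0,1/30]$, there are two systems with two states and two inputs, with $Q=I$ and $\tau_B=1$, and a gain $K_0$ such that*
$$\varepsilon=4\sqrt2\,h,\qquad\frac1h\le J_{SA}^\star\le\frac3{2h},\qquad J_{SA}(K_0)\le8J_{SA}^\star,\qquad\varepsilon J_{SA}(K_0)\le43.$$
*The initial sublevel set contains a local minimizer that is not global. For every stepsize $0<\alpha\le1/L$, all iterates of (1) satisfy $J_{SA}(K_n)\ge\frac43J_{SA}^\star$.*

*Proof.* Let
$$S=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad A_\pm=\operatorname{diag}(1,1-2h)\pm2hS,\qquad B_\pm=\pm2hI.$$
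The closed loops are $H_\pm=\operatorname{diag}(1,1-2h)\pm2h(K+S)$. Put $t=t(K)=\frac12\operatorname{tr}(S^\top K)$.

*A barrier.* If $t=-1$, both $H_\pm$ are symmetric. Their $(1,1)$ entries average to $1$, so one of them has an eigenvalue at least $1$. Thus no jointly stabilizing gain has $t=-1$.

*A lower bound.* Let $K$ be jointly stabilizing, and put $\hat H_\pm=\Sigma_\pm^{-1/2}H_\pm\Sigma_\pm^{1/2}$. The Lyapunov equation and $\|\hat H_\pm-I\|_F^2\ge0$ give
$$\operatorname{tr}\Sigma_\pm^{-1}=2-\|\hat H_\pm\|_F^2\le4-2\operatorname{tr}H_\pm.$$
The right side averages to $4h$ over the two systems. The matrix $O=(1+t^2)^{-1/2}\left[\begin{smallmatrix}I\\tS\end{smallmatrix}\right]$ has orthonormal columns, so
$$2\sqrt{1+t^2}=\operatorname{tr}\Big(O^\top\begin{bmatrix}I\\K\end{bmatrix}\Big)\le\sqrt{\operatorname{tr}\Sigma_\pm^{-1}}\,\sqrt{J(K,\pm)}.$$
Averaging and applying Cauchy–Schwarz yields
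$$J_{SA}(K)\ge\frac{1+t(K)^2}h.\tag{13}$$

*An upper bound.* At $K=0$, we have $H_+=I+hZ$ with $Z=\left[\begin{smallmatrix}0&2\\-2&-2\end{smallmatrix}\right]$. The positive definite matrix $\Pi=\frac14\left[\begin{smallmatrix}3&1\\1&2\end{smallmatrix}\right]$ satisfies $Z^\top\Pi+\Pi Z=-I$ and $\operatorname{tr}(Z^\top\Pi Z)=5$. Hence
$$\Pi-H_+^\top\Pi H_+\succeq h(1-5h)I\succeq\tfrac56hI.$$
So $H_+$ is stable, and $J(0,+)\le\frac6{5h}\operatorname{tr}\Pi=\frac3{2h}$. Conjugating by $\operatorname{diag}(1,-1)$ gives the same bound for $J(0,-)$.

*The initial gain.* Take $K_0=-2S$. Its closed loops are those of $K=0$ in reverse order, and $K_0^\top K_0=4I$. Therefore $J_{SA}(K_0)=5J_{SA}(0)\le15/(2h)$. Together with (13), this gives the displayed bounds.

Since $t(K_0)=-2$, Lemma 3 and the barrier keep all iterates in $\{t<-1\}$. There, (13) gives $J_{SA}\ge2/h\ge\frac43J_{SA}^\star$. Finally, $\mathcal K_{\zeta_0}\cap\{t<-1\}$ is compact, and a minimizer over it is a local minimizer of $J_{SA}$. $\blacksquare$

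In this family $J^\star(\pm)\le3/(2h)$, so $\varepsilon J^\star(\pm)^a\to0$ as $h\to0$ for every $a<1$. The exponent in (2) can therefore be lowered to $1$ and no further, whatever the constant.

One might still hope to replace the initial cost in Assumption 1 by a function of the optimal cost. The next result rules this out.

**Theorem 3 (The initial cost matters).** *There is an absolute constant $C$ such that, for every sufficiently small $\varepsilon>0$, some pair of systems with twelve states, one input and heterogeneity $\varepsilon$ has the following properties:*

- *$\tau_B\le2$ and $J_{SA}^\star\le C$;*
- *$J_{SA}$ has a local minimizer with cost in $\big(\frac1{50\varepsilon},\frac C{\varepsilon^2}\big]$.*

*Proof.* Let $Q=I$, and let $\mathbf e_j$ denote the standard basis vectors. Both systems have
$$A=\operatorname{diag}\Big(\begin{bmatrix}0&-4/3\\1&0\end{bmatrix},\,Z\Big),$$
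where $Z$ is the $10\times10$ lower shift matrix. Take $B_1=\mathbf e_1$ and $B_2=\mathbf e_1+\varepsilon\mathbf e_3$, with $\varepsilon\le1$.

For $K=(k_1,\dots,k_{12})$, define $\chi_j(\lambda)=\det(I-\lambda(A+B_jK))$. With $q(\lambda)=1+\frac43\lambda^2$, the matrix determinant lemma gives
$$\chi_1=q-k_1\lambda-k_2\lambda^2,\qquad\chi_2=\chi_1-\varepsilon\lambda q\sum_{j=0}^9k_{j+3}\lambda^j.$$
The gain is jointly stabilizing exactly when neither polynomial vanishes on the closed unit disc. In that case $\chi_2/\chi_1=1$ at $0$ and at the root $\lambda_0=i\sqrt3/2$ of $q$. Hence the integral along the segment,
$$\nu(K)=\frac1{2\pi i}\int_0^{\lambda_0}\Big(\frac{\chi_2'}{\chi_2}-\frac{\chi_1'}{\chi_1}\Big)\,d\lambda,$$
is an integer. It is continuous in $K$, and therefore locally constant.

The gain $K^a=(0,\frac43,0,\dots,0)$ has $\chi_1=\chi_2=1$, so $\nu(K^a)=0$. Its closed loops are nilpotent with bounded entries. Thus $J_{SA}(K^a)\le C$ for an absolute constant $C$.

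Next let $p(\lambda)=1+\lambda+\frac23\lambda^2$. Its roots have modulus $\sqrt{3/2}>1$. It has positive real part on $[0,\lambda_0]$, and $p(\lambda_0)=e^{i\pi/3}$. Consequently $1-p^6=\lambda qr$ for a real polynomial $r=\sum_{j=0}^9r_j\lambda^j$. The gain
$$K^b=(0,\tfrac43,r_0/\varepsilon,\dots,r_9/\varepsilon)$$
has $\chi_1=1$ and $\chi_2=p^6$. It is jointly stabilizing, and $\nu(K^b)=1$. In the coordinates $x=\operatorname{diag}(I_2,\varepsilon I_{10})x'$, this gain and its closed loops do not depend on $\varepsilon$, and the noise covariance is at most $\varepsilon^{-2}I$. So $J_{SA}(K^b)\le C/\varepsilon^2$ after enlarging $C$.

Sublevel sets are compact, so $J_{SA}$ attains a minimum on $\{\nu=1\}$, and this is a local minimum. Now suppose $\varepsilon\le1/(50C)$. By Theorem 1 and Lemma 3, PG carries every gain of cost at most $1/(50\varepsilon)$ to $K_{SA}^\star$ along stabilizing segments. All such gains therefore have the same index as $K^a$, namely $0$. The minimum on $\{\nu=1\}$ must exceed $1/(50\varepsilon)$. $\blacksquare$

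## V. Stabilization

Theorem 3 shows that an arbitrary stabilizing controller is not a safe starting point. Discount annealing, analyzed in [18] and adapted to several systems in [2], supplies a safe one. Let $J_{SA}(K\mid\gamma)$ be the sample average cost of the systems $(\sqrt\gamma A_{\theta_i},\sqrt\gamma B_{\theta_i})$. This cost is nondecreasing in $\gamma$, and for $\gamma\le1$ these systems have heterogeneity at most $\varepsilon$.

**Algorithm 1 (Discount annealing).** Each run of (1) uses $\alpha=1/(60\tau_B^2\zeta_0^3)$, where $\zeta_0$ is the cost at the start of that run.

1. Set $K\leftarrow0$ and $\gamma\leftarrow\gamma_0:=1/\max\{1,2\max_i\|A_{\theta_i}\|^2\}$.
2. While $\gamma<1$:
   - Update $K$ by running (1) on $J_{SA}(\cdot\mid\gamma)$ until the gradient norm is at most $1/10$.
   - Set $\gamma\leftarrow\min\big\{1,\ \gamma\big(1+\frac1{3J_{SA}(K\mid\gamma)}\big)\big\}$.
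3. Run (1) on $J_{SA}$ from $K$ for the number of steps in Theorem 1, and return the last iterate.

**Theorem 4 (Annealing).** *If $\varepsilon J_{SA}^\star\le1/100$, then Algorithm 1 returns a gain with cost at most $J_{SA}^\star+\xi$. Its loop runs at most $1+5J_{SA}^\star\log(1/\gamma_0)$ times, with $O(\tau_B^2(J_{SA}^\star)^4)$ gradient steps per pass.*

*Proof.* We show by induction that each run starts at cost at most $2J_{SA}^\star$, so that Theorem 1 applies. Initially,
$$J_{SA}(0\mid\gamma_0)\le\operatorname{tr}Q\sum_{k\ge0}2^{-k}\le2J_{SA}^\star.$$
A run inside the loop stops within $200L\zeta_0$ steps. By (12), its final cost $c$ satisfies $c\le J_{SA}^\star+0.01\le1.01J_{SA}^\star$. By Lemma 2, each discounted value matrix $P_i$ has norm at most $1.1c$.

Put $Q_K=Q+K^\top K$ and $H_i=A_{\theta_i}+B_{\theta_i}K$. For $0\le a\le1/(3c)$,
$$P_i-(1+a)\gamma H_i^\top P_iH_i=(1+a)Q_K-aP_i\succeq0.6\,Q_K.$$
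So $K$ remains stabilizing after $\gamma$ is updated, with cost at most $c/0.6\le2J_{SA}^\star$. This completes the induction. Each pass except possibly the last increases $\log\gamma$ by at least $1/(3c+1)\ge1/(5J_{SA}^\star)$. $\blacksquare$

For comparison, [2, Theorem IV.1] allows $1024(J_{SA}^\star)^4\log(1/\gamma_0)$ passes, with its own initial discount $\gamma_0$, under the heterogeneity bound in (2).

## VI. Sampling

We now bound the loss from optimizing $J_{SA}$ in place of $J_{DR}$. The two-sided expansion (8) reduces this to concentration of the gradient at a single point. This improves the $M^{-1/2}$ rate of [2, Theorem V.1].

**Theorem 5 (Population excess cost).** *Suppose $\varepsilon J_{DR}^\star\le1/110$, and draw $\theta_1,\dots,\theta_M$ independently from the randomization distribution. Let $\xi\le1/2$ and $\delta\in(0,1)$, and suppose that*
$$v:=\frac{1200\,\varepsilon^2(J_{DR}^\star)^3\log(2/\delta)}M\le\frac1{400}.$$
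*With probability at least $1-\delta$, the output $\tilde K$ of Algorithm 1 satisfies*
$$J_{DR}(\tilde K)-J_{DR}^\star\le5\xi+27v.$$

*Proof.* Let $K$ be the population minimizer, which exists by Theorem 1. Lemma 2 gives $J_{SA}^\star\le J_{SA}(K)\le1.1J_{DR}^\star$. So Theorem 4 applies, and $J_{SA}(\tilde K)\le1.6J_{DR}^\star$. By Lemma 2 again, both gains are $\zeta$-admissible with $\zeta=2J_{DR}^\star$.

At $K$, the population mean of $g_\theta$ is zero, so Lemma 5 gives $\beta\le5/4$. Inequality (4) and the bound $\|T_\theta XF_\theta\|_2\le\kappa^2\beta\|X\|_K$ then give
$$\|g_\theta\|_{K,*}\le b:=8.5\,\varepsilon\zeta^{3/2}.$$
The average of $M$ independent centered Hilbert space vectors of norm at most $b$ has norm at most $b\sqrt{2\log(2/\delta)/M}$ with probability at least $1-\delta$ [19, Theorem 3.5]. On this event, $\sigma=\|\frac1M\sum_ig_{\theta_i}\|_{K,*}$ satisfies $\sigma^2\le v\le1/400$.

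The lower bound in (8), for the empirical measure, gives
$$\xi\ge J_{SA}(\tilde K)-J_{SA}(K)\ge\tfrac23d^2-2\sqrt2\,\sigma d\ge\tfrac13d^2-6\sigma^2.$$
The upper bound in (8), for the population measure, gives
$$J_{DR}(\tilde K)-J_{DR}^\star\le\tfrac32d^2\le\tfrac92\xi+27v.\qquad\blacksquare$$

## VII. Discussion

Several questions remain open.

- **Constants and structure:** The critical value of $\varepsilon\zeta_0$ lies between $1/50$ and $43$. This is a worst-case statement, and structured families may tolerate much more heterogeneity. The pendulum experiments in [2] suggest that some do.
- **A fixed nominal system:** Theorem 2 attains the threshold with an optimal cost of order $1/\varepsilon$. When the optimal cost stays bounded, Theorems 1 and 3 only place the first possible spurious minimum between cost levels of order $1/\varepsilon$ and $1/\varepsilon^2$.
- **Controllers with memory:** Our estimates use a nondegenerate noise covariance. The lifted systems of [4] lack this property, so our results do not determine the sharp threshold in that setting.

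## VIII. Conclusion

Global convergence of PG for domain randomized LQR is governed by the product of the heterogeneity and the initial cost. When this product is below an absolute constant, the initial sublevel set contains a single stationary point, and PG converges to it at a linear rate. When it is allowed to reach a larger absolute constant, PG can fail with only two systems. Discount annealing turns the condition on the initial cost into one on the optimal cost.

## Appendix

### A. Proof of Lemma 1

We use $\lambda HF=\lambda FH=F-I$ throughout.

(a) With $D=\tilde K-K$, the resolvent identity gives $\tilde F=F+\lambda FBD\tilde F$. Hence
$$\tilde\Psi=\begin{bmatrix}Q^{1/2}\\K\end{bmatrix}\tilde F+\begin{bmatrix}0\\I\end{bmatrix}D\tilde F=\Psi+TD\tilde F.$$

(b) The Lyapunov equation for $P$ gives
$$\Psi^*\Psi=F^*(P-H^\top PH)F=PF+F^*P-P.$$
Therefore
$$T^*\Psi=KF+\bar\lambda B^\top\Psi^*\Psi=EF+\bar\lambda B^\top F^*P.\tag{14}$$
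The last term contains only negative powers of $\lambda$, so it is orthogonal to every causal $V$. By (a), the derivative of $J$ in direction $X$ is $2\langle\Psi,TXF\rangle=2\langle E\Sigma,X\rangle$.

(c) By (14),
$$T^*T=T^*\begin{bmatrix}0\\I\end{bmatrix}+\lambda T^*\Psi B=I+\bar\lambda B^\top F^*K^\top+\lambda EFB+B^\top F^*PB.$$
Substituting $F^*=I+\bar\lambda F^*H^\top$ in the last term gives the identity. The function $\lambda EFB$ has mean zero, so $\int T^*T=G$.

(d) Separate even and odd powers, and apply Cauchy–Schwarz:
$$\sum_{k\ge0}\|YH^kZ\|\le\sum_{j\ge0}\|YH^j\|_F\big(\|H^jZ\|_F+\|H^{j+1}Z\|_F\big)\le2\|YF\|_2\|FZ\|_2.$$

(e) We have $FF^*=F(\Sigma-H\Sigma H^\top)F^*=F\Sigma+\Sigma F^*-\Sigma$. For $Y=\Sigma^{-1}F$, this implies
$$(Y-I)(Y-I)^*=I-\Sigma^{-1}\preceq I,$$
so $\|Y\|_\infty\le2$. $\blacksquare$

### B. Proof of Lemma 2

The bound on $\Delta_\theta$ follows from $Q\succeq I$. The closed loops are related by
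$$I-\lambda H_\theta=(I-\lambda\Delta_\theta\Psi)(I-\lambda H).$$
By Lemma 1(d), $\|\Delta_\theta\Psi(\lambda)\|\le2\varepsilon J(K,\theta_0)<1$ on the closed unit disc. Both factors are therefore invertible there, so $H_\theta$ is stable.

Inverting gives $F_\theta=FU_\theta$ and $\Psi_\theta=\Psi U_\theta=W_\theta\Psi$. The cost bound follows from $\|U_\theta\|_\infty\le(1-2\varepsilon J(K,\theta_0))^{-1}$. The definitions of $U_\theta$ and $W_\theta$ give $U_\theta=I+\lambda\Delta_\theta\Psi U_\theta$ and $W_\theta=I+\lambda W_\theta\Psi\Delta_\theta$, which are the stated formulas. Next,
$$W_\theta T=\begin{bmatrix}0\\I\end{bmatrix}+\lambda\Psi_\theta(B_\theta-B)+\lambda\Psi_\theta B=T_\theta.$$

For the last claim, choose a reference system with $J(K,\theta_0)\le J_\mu(K)$, and note that $(1-1/25)^{-2}<1.1$. $\blacksquare$

### C. Proof of Lemma 3

*Compactness.* For one system, $J\ge\|K\|_F^2$ and $P-H^\top PH\succeq I\succeq P/J$. The second inequality bounds the squared spectral radius of $H$ by $1-1/J$. Hence $J(\cdot,\theta)$ has closed sublevel sets. By Fatou's lemma, $J_\mu$ is lower semicontinuous. Since also $J_\mu(K)\ge\|K\|_F^2$, its sublevel sets are compact.

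*Smoothness.* By Lemma 1(a) and the resolvent identity, the response of the gain $K+tX$ is
$$\Psi+t\,TXF+t^2\lambda\,TXFBXF+O(t^3).$$
Suppose $J(K,\theta)\le\zeta$ and $\|X\|_F=1$. By Lemma 1(d),
$$\|T\|_\infty\le3\tau_B\zeta,\qquad\|XFB\|_\infty\le2\tau_B\zeta,\qquad\|XF\|_2\le\sqrt\zeta.$$
The first derivative of $J$ is thus at most $6\tau_B\zeta^2$ in absolute value. The second is at most
$$2\|TXF\|_2^2+4\|\Psi\|_2\|TXFBXF\|_2\le42\tau_B^2\zeta^3.$$

For finitely supported $\mu$, the function $J_\mu$ is smooth wherever it is finite. Under Assumption 1, Lemma 2 bounds the costs uniformly in $\theta$ on a neighborhood of each point of $\mathcal K_{\zeta_0}$. The same holds near any admissible gain. Dominated convergence then shows that $J_\mu$ is $C^2$ there, with derivatives taken under the expectation. Setting $\zeta=1.1\zeta_0$ gives the Hessian bound $60\tau_B^2\zeta_0^3$.

*Descent.* This is the standard argument; see [9, Theorem 1]. Let $K\in\mathcal K_{\zeta_0}$ have gradient $Y\ne0$. Let $\bar t>0$ be the largest $t$ for which the segment $[K,K-tY]$ lies in $\mathcal K_{\zeta_0}$. The cost at its endpoint is $\zeta_0$, so Taylor's theorem gives
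$$\zeta_0\le J_\mu(K)-\bar t\,(1-L\bar t/2)\|Y\|_F^2.$$
Hence $\bar t\ge2/L$. Applying Taylor's theorem at $t=\alpha\le1/L$ gives the stated decrease. $\blacksquare$
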